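# A RANDOM-GUESS PROOF OF CONDITIONAL LOCALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the conditional localization theorem of Anonymous (2026). The theorem concerns a fixed number of stationary step deviations, with rejection at the first step that exceeds a high tolerance. Under regular variation or extremal independence, it describes how often the rejected step is the largest. Our proof guesses the rejected step uniformly at random and conditions on the guess being right. The regularly varying case, with or without ties, then concerns one bivariate distribution function at one point. The four conclusions under extremal independence follow from one union bound, with an explicit error at every tolerance. Continuity of the marginal law is not needed.

## 1 INTRODUCTION

A failed formal proof has a first rejected step, and it has a step at which the model's residual state moves most. Anonymous (2026, Theorem 3) determines the limiting probability that the two coincide, in a model where rejection means crossing a fixed tolerance. The hypotheses of that theorem describe a trace in which *a given step* is large. Its conclusions describe a trace in which *some step* is large. This note asks: *can one pass from the first description to the second once, before taking any limit?*

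A blind guess does this. A uniformly chosen step is equally likely to be the rejected one on every failed trace, so conditioning on a correct guess gives the trace the same law as conditioning on failure. A correct guess also lands on a large step, which is the situation the hypotheses describe. The device comes from the coverage algorithm of Karp & Luby (1983).

**Contributions.**

- A proof of the whole theorem from one exact identity, followed by one weak limit in the plane for part (i) and one union bound for part (ii) (Sections 3.1–3.2, Appendices A.1–A.2).
- Two by-products. Under regular variation without atoms at one, the limiting localization probability is always positive. An asymptotically uniform rejection position forces extremal independence within the window (Section 3.3).

## 2 SETTING AND LOCALIZATION TARGET

**Deviations and the first rejection.** Throughout, $Z=(Z_t)_{t\in\mathbb Z}$ is stationary and nonnegative, and $\overline F(x)=\mathbb P(Z_0>x)>0$ for all $x$. The length $L$ is fixed, the indices $s,t$ range over $\{1,\dots,L\}$, and an empty maximum is zero. For a tolerance $\tau>0$, put

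$$t^*=\min\{t:Z_t>\tau\},\qquad T=\min\arg\max_t Z_t,\qquad N_\tau=\#\{t:Z_t>\tau\},$$

with $t^*=\infty$ if $N_\tau=0$. We assume the validity coupling and absorption of Anonymous (2026, Hypothesis 1). Their role is to make $t^*$ the first rejected step and $\{V_L=0\}=\{t^*\le L\}$ the failure event.

**Tail assumptions.** The sequence is *regularly varying*, with index $\alpha>0$ and spectral tail process $\Theta$, if for every $h$, as $x\to\infty$,

$$\mathcal L\big(Z_0/x,\ (Z_j/Z_0)_{|j|\le h}\mid Z_0>x\big)\Rightarrow\mathcal L\big(Y,\ (\Theta_j)_{|j|\le h}\big),\tag{1}$$

where $Y$ is independent of $\Theta$ and $\mathbb P(Y>y)=y^{-\alpha}$ for $y\ge1$. The source uses the hypothesis in this form. It is equivalent to regular variation of all finite-dimensional laws (Basrak & Segers, 2009, Theorem 2.1 and Corollary 2.3).

The sequence is *extremally independent* if $\mathbb P(Z_s>x,Z_t>x)=o(\overline F(x))$ whenever $s\ne t$. The marginal tail is *regularly varying* if $\overline F(xy)/\overline F(x)\to y^{-\alpha}$ for all $y>0$, and *rapidly varying* if this ratio tends to zero for all $y>1$.

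## 3 CONDITIONAL LOCALIZATION BY RANDOM GUESSING

### 3.1 THE LOCALIZATION THEOREM

For a regularly varying sequence, define

$$\pi_L(\Theta)=\frac{\sum_{t}\mathbb P(Y\Theta_{s-t}\le1\ \forall s<t,\ \ \Theta_{s-t}<1\ \forall s>t)}{\sum_{t}\mathbb P(Y\Theta_{s-t}\le1\ \forall s<t)}.\tag{2}$$

Let $\pi_L^+(\Theta)$ be the same ratio with $\Theta_{s-t}\le1$ in place of $\Theta_{s-t}<1$.

**Theorem 1 (Conditional localization).** *Work in the setting of Section 2, with limits taken as $\tau\to\infty$.*

*(i) If the sequence is regularly varying, then*

$$\pi_L(\Theta)\le\liminf\mathbb P(T=t^*\mid V_L=0)\le\limsup\mathbb P(T=t^*\mid V_L=0)\le\pi_L^+(\Theta).\tag{3}$$

*If also $\mathbb P(\Theta_j=1)=0$ for $j\neq0$, the probability converges to $\pi_L(\Theta)$. This number lies in $[0,1]$ and is positive whenever $\mathbb P(\Theta_j<1,\ 1\le j<L)>0$.*

*(ii) For every $\tau>0$, every $t$ and every $y\ge1$, the conditional probabilities, given $V_L=0$, of*

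$$\{N_\tau=1\},\qquad\{T=t^*\},\qquad\{t^*=t\},\qquad\{Z_{t^*}>\tau y\}$$

*differ from $1$, $1$, $1/L$ and $\overline F(\tau y)/\overline F(\tau)$, respectively, by at most*

$$\varepsilon_\tau=\frac1{L\overline F(\tau)}\sum_{(s,t):\,s\ne t}\mathbb P(Z_s>\tau,\ Z_t>\tau).$$

*Under extremal independence, the first three therefore tend to $1$, $1$ and $1/L$. The fourth then tends to $y^{-\alpha}$ if the marginal tail is regularly varying, and to $0$ for $y>1$ if it is rapidly varying.*

This includes every assertion of Theorem 3 of Anonymous (2026). It adds the error bound and omits the assumption of a continuous marginal.

### 3.2 ONE IDENTITY FOR BOTH REGIMES

Let the guess $U$ be uniform on $\{1,\dots,L\}$ and independent of $Z$, and set

$$\mathbb Q=\mathbb P(\,\cdot\mid Z_U>\tau).$$

**Lemma 2 (Correct guess).** *Under $\mathbb Q$, the guess $U$ is uniform, and given $U=t$ the law of $Z$ is $\mathcal L(Z\mid Z_t>\tau)$. For every event $C$ determined by $Z$,*

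$$\mathbb P(C\mid V_L=0)=\mathbb Q(C\mid U=t^*).\tag{4}$$

Both parts of Theorem 1 are read from (4). For part (i), only the largest value before the guess and the largest value after it matter, and (1) gives their joint limit after scaling. For part (ii), a guess that lands on an exceedance is wrong with probability at most $\varepsilon_\tau$, so the conditioning on the right of (4) can be deleted at that cost.

### 3.3 POSITIVITY AND A CONVERSE

The following consequences are not used in proving Theorem 1. Both keep the setting of Section 2.

**Corollary 3 (Automatic positivity).** *If the sequence is regularly varying and $\mathbb P(\Theta_j=1)=0$ for $j\ne0$, then $\pi_L(\Theta)>0$.*

**Corollary 4 (Uniform rejection position).** *As $\tau\to\infty$, $\mathbb P(t^*=1\mid V_L=0)\to1/L$ if and only if $\mathbb P(Z_s>\tau,Z_t>\tau)=o(\overline F(\tau))$ for all $1\le s<t\le L$.*

Perfect localization has no such converse. If all the $Z_t$ are equal, then $T=t^*=1$ on every failed trace.

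## 4 RELATED WORK

**The original proof.** The closest work, and the only earlier proof of the theorem that we know, is Anonymous (2026, Appendix A.2). For part (i), it splits the failure event by first exceedance and computes two limits for each of the $L$ positions. For part (ii), it expands four quantities: the probabilities of multiple exceedances, of each first-exceedance position, of failure, and of an overshoot. We keep its use of the Portmanteau theorem, its observation that the Pareto factor rules out ties with the tolerance, and the union bound behind the first expansion. Identity (4) makes the other three expansions unnecessary, and a single limit of a pair of scalars replaces the $2L$ limits.

**Unions of events and clusters of extremes.** Karp & Luby (1983) sample from a union by choosing one of the sets, drawing a point from it, and accepting if no earlier set contains the point. Lemma 2 is this rule for the events $\{Z_t>\tau\}$, and we claim no novelty for it. Owen et al. (2019) use the same mixture for rare-event simulation. Related passages between a typical exceedance and a first exceedance appear in work on clusters and anchoring (Segers, 2005; Planinić, 2021; Janßen & Segers, 2024) and on hitting and return times (Haydn et al., 2005). Our proofs invoke none of these results.

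## 5 DISCUSSION AND CONCLUSION

The uniform position and the marginal overshoot law in Theorem 1(ii) hold exactly, at every tolerance, for the guessed exceedance $(U,Z_U)$ under $\mathbb Q$. Dependence affects them only through the chance that this exceedance is not the first. The same construction shows that the ratio of sums (2) is a single conditional probability.

**Limitations.** The original proof is already short and elementary, and averaging over $U$ carries the same information as its partition. The gain is that fewer estimates are needed and both regimes share one reduction. We assume the validity coupling and make no claim that trained provers satisfy it.

## A PROOFS

We use two textbook facts (Billingsley, 1999, Section 2). Continuous maps preserve weak convergence. If $\mu_n\Rightarrow\mu$, then $\liminf\mu_n(O)\ge\mu(O)$ for open $O$ and $\limsup\mu_n(K)\le\mu(K)$ for closed $K$ (the Portmanteau theorem).

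### A.1 PROOF OF THE CORRECT-GUESS LEMMA

The events $\{U=t,\ Z_t>\tau\}$ are equally likely and $U$ is independent of $Z$, which gives the first claim. Given $Z$, the event $\{U=t^*\}$ has probability $L^{-1}\mathbf 1\{V_L=0\}$, so $\mathbb P(C\mid V_L=0)=\mathbb P(C\mid U=t^*)$. Since $U=t^*$ implies $Z_U>\tau$, this equals $\mathbb Q(C\mid U=t^*)$. □

### A.2 PROOF OF THE LOCALIZATION THEOREM

**Part (i).** On $\{Z_U>\tau\}$, put $A=\max_{s<U}Z_s/\tau$ and $B=\max_{s>U}Z_s/Z_U$. The guess is correct exactly when $A\le1$, and in that case it is the earliest maximum exactly when $B\le1$. By (4),

$$\mathbb P(T=t^*\mid V_L=0)=\frac{\mathbb Q(A\le1,\ B\le1)}{\mathbb Q(A\le1)}.\tag{5}$$

Write $A=(Z_U/\tau)\max_{s<U}Z_s/Z_U$. By Lemma 2, stationarity and (1), under $\mathbb Q$,

$$(A,B)\Rightarrow(A_\infty,B_\infty)=\Big(Y\max_{s<U}\Theta_{s-U},\ \max_{s>U}\Theta_{s-U}\Big),$$

where on the right $U$ is uniform and independent of $(Y,\Theta)$. As $Y$ is atomless and independent of $(U,\Theta)$, we have $\mathbb P(A_\infty=1)=0$. Hence the denominator of (5) tends to $\mathbb P(A_\infty\le1)\ge\mathbb P(U=1)>0$. The Portmanteau theorem for the quadrants $(-\infty,1)^2$ and $(-\infty,1]^2$ now places every limit point of (5) between

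$$\mathbb P(B_\infty<1\mid A_\infty\le1)\qquad\text{and}\qquad\mathbb P(B_\infty\le1\mid A_\infty\le1).$$

Written out over the values of $U$, these probabilities are $\pi_L(\Theta)$ and $\pi_L^+(\Theta)$. They coincide if no $\Theta_j$ with $j\ne0$ has an atom at one. The positivity criterion is the term $t=1$ in the numerator of (2).

**Part (ii).** The union bound gives

$$\mathbb Q(N_\tau>1)\le\sum_{(s,t):\,s\ne t}\mathbb Q(U=t,\ Z_s>\tau)=\varepsilon_\tau.$$

Under $\mathbb Q$, the event $\{N_\tau=1\}$ forces $U=t^*=T$, so conditioning on $U=t^*$ can only raise its probability. By (4), this proves the first two bounds.

Conditioning on an event of probability at least $1-\varepsilon_\tau$ changes any probability by at most $\varepsilon_\tau$. By (4), the law of $(t^*,Z_{t^*})$ given failure therefore agrees, up to $\varepsilon_\tau$ on every event, with the law of $(U,Z_U)$ under $\mathbb Q$. By Lemma 2,

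$$\mathbb Q(U=t)=1/L,\qquad\mathbb Q(Z_U>\tau y)=\overline F(\tau y)/\overline F(\tau),$$

which proves the last two bounds. Extremal independence gives $\varepsilon_\tau\to0$, and the limits follow. □

### A.3 PROOFS OF THE COROLLARIES

**Corollary 3.** Let $R=\max_{s\ne U}\Theta_{s-U}$. As in part (i), $\max_{s\ne U}Z_s/Z_U\Rightarrow R$ under $\mathbb Q$. The left side is at most one when $U=T$, and

$$\mathbb Q(U=T)=\frac{\mathbb P(V_L=0)}{L\overline F(\tau)}\ge\frac1L.$$

The Portmanteau theorem and the absence of atoms at one give $\mathbb P(R<1)=\mathbb P(R\le1)\ge1/L$. Since $Y>1$ almost surely, $YR\le1$ implies $A_\infty\le1$ and $B_\infty<1$. Thus

$$\pi_L(\Theta)\ge\mathbb P(YR\le1)=\mathbb E(1-R^\alpha)_+>0.\qquad\square$$

**Corollary 4.** Theorem 1(ii) gives the "if" direction. Conversely, under $\mathbb Q$ the guess $U=1$ is always correct, so (4) yields

$$\mathbb P(t^*=1\mid V_L=0)=\frac1{L\,\mathbb Q(U=t^*)}.$$

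Convergence to $1/L$ therefore forces $\mathbb Q(U\ne t^*)\to0$. For $s<t$,

$$\frac{\mathbb P(Z_s>\tau,\ Z_t>\tau)}{L\overline F(\tau)}=\mathbb Q(U=t,\ Z_s>\tau)\le\mathbb Q(U\ne t^*)\to0.\qquad\square$$
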